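\documentclass{article}

\usepackage{amsfonts,amssymb,amsmath,amsthm}
\usepackage[height=7.8in,width=5.8in]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{Guessing by Quantiles}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the ``Closest Wins'' game, $n$ players simultaneously guess a random number with a known
continuous distribution $G$. Mendes and Morrison reduce the game to the uniform case by having each
player guess a random quantile of $G$, chosen by a rule that does not depend on $G$. We show that for
$n \geq 3$ no rule makes this reduction valid, and we find exactly how close it can come. When all
players use the best common rule, which is unique, the worst-case share of the pot available to a
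deviating player is the minimum energy of the kernel $(1-|s-t|)^{n-1}$ on $[0,1]$. This is
$2/(n+2)+O(n^{-3})$, asymptotically twice the fair share. The largest share that a rule can guarantee
for all $G$ and all opposing guesses is $1/(4n-6)$, compared with $1/(2n-2)$ for strategies fitted to
$G$. If the players use different rules independently, the worst-case factor gained by deviating is
still at least $12/7-12/n$.
\end{abstract}

\section{Introduction and Background.}

An office pool on the weight of a newborn pays whoever comes closest, and so does a contest to
forecast next year's inflation. The quantities in such contests are seldom uniformly distributed. It
would be convenient to have advice that works for all of them, such as ``pick a percentile at random
between the 25th and the 75th and guess it.'' How good can advice of this kind be?

Mendes and Morrison \cite{mm} study guessing games with a target uniform in $[0,1]$. They argue that
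this loses no generality: if the distribution function $H$ is an optimal strategy for the uniform
target, then $H \circ G$ should be optimal for a target with continuous distribution function $G$.
Such a change of variables suits their ``Price Is Right'' game, in which only the order of the numbers
matters. In ``Closest Wins,'' distances matter too.

For example, with three players and a uniform target, it is a Nash equilibrium for everyone to guess
uniformly in $[1/4,3/4]$ \cite{shaked,mm}. Now let the target be $w^3$ with $w$ uniform in $[-1,1]$.
The transformed strategy guesses the cube of a uniform number in $[-1/2,1/2]$. Suppose two players use
it, and let $z$ be the least positive cube root of their guesses. A third player who guesses $0$ wins a
positive target when $w<2^{-1/3}z$ or when there is no such $z$. Counting negative targets as well, he
wins with probability
\[
\frac14+2^{-1/3}\int_0^{1/2}\Big((1-s)^2-\frac14\Big)\,ds=\frac14+\frac{2^{-1/3}}{6}\approx 0.382,
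\]
which is more than $1/3$.

Our goal is to find out how much of the reduction can be saved by choosing $H$ as well as possible.
The word ``optimal'' is used in two senses in \cite{mm}: a common strategy from which nobody wants to
deviate, and a strategy that guarantees a payoff whatever the others do. We solve the problem exactly
in both senses for every $n\geq3$. In each case the loss tends to a factor of two.

Closest Wins is Hotelling's pure location game. Its mixed equilibria were studied by Shaked
\cite{shaked}, Osborne and Pitchik \cite{op}, and Ewerhart \cite{ew}, and its pure equilibria are known
to be sensitive to $G$ \cite{fournier}. Symmetric equilibria approach $G$ as $n$ grows, under smoothness
assumptions \cite{op} or when $G$ has finite support \cite{fhmt}. This suggests simply guessing a
random sample from $G$, which is one of the strategies covered by our lower bounds. The closest earlier
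result that we know for arbitrary $G$ is an upper bound: if player $i$ guesses the quantile of order
$i/(n+1)$, then nobody can gain more than $1/(n+1)$ of the pot by deviating (see
\cite[Section 1.2]{bp}). For the uniform target, the share that one player can guarantee was found by
Ben-Porat and Tennenholtz \cite{bt}.

Section \ref{common} finds the rule that is hardest to outguess, section \ref{guarantee} finds a rule
with the best guarantee, and section \ref{different} allows the players to use different rules. Some
remarks follow in section \ref{remarks}. We finish the present section by fixing our terms and proving
two theorems on which the later sections rest.

The target $r$ has a continuous distribution function $G$ on $\mathbb{R}$. Each of $n$ players guesses a
real number, and those closest to $r$ divide the pot equally. A player's \emph{share} is his expected
fraction of the pot, so a share $s$ corresponds to the payoff $ns-1$ in \cite{mm}. We write $m=n-1$
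for the number of opponents. The quantile function $Q(p)=\min\{x: G(x)\geq p\}$ is strictly increasing
on $(0,1)$ and satisfies $G(Q(p))=p$. We may therefore write $r=Q(R)$ with $R$ uniform in $(0,1)$.

\begin{definition}
A \emph{quantile rule} is the distribution function $H$ of a random number $P\in(0,1)$, which may have
atoms. A player using $H$ guesses $Q(P)$, so that his guess has distribution function $H\circ G$.
Different players randomize independently.

We let $b_n(H)$ be the supremum, over all continuous $G$ and all real $x$, of the share of the guess $x$
against $m$ opponents who use $H$. We let $g_n(H)$ be the infimum, over all continuous $G$ and all
choices of $m$ opposing guesses, of the share of a player who uses $H$.
\end{definition}

When everyone uses $H$, each share is $1/n$. Thus $H$ gives a Nash equilibrium for every $G$ exactly
when $b_n(H)=1/n$, and it guarantees a fair share for every $G$ exactly when $g_n(H)=1/n$.

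All of our examples come from stretching the unit interval. For a bounded measurable function $\varphi$
on $[0,1]$ and $K>0$, let $G_K$ be the distribution on $[0,1]$ with quantile function
\[
Q_K(p)=\int_0^p e^{K\varphi(t)}\,dt \Big/ \int_0^1 e^{K\varphi(t)}\,dt .
\]

\begin{theorem}
\label{stretch}
Let $0\leq s<R<t\leq1$. If the essential supremum of $\varphi$ is smaller on $(s,R)$ than on $(R,t)$,
then $Q_K(s)$ is strictly closer than $Q_K(t)$ to $Q_K(R)$ for all large $K$. If it is larger, then
$Q_K(t)$ is strictly closer for all large $K$.
\end{theorem}

\begin{proof}
For any interval $J$ of positive length, $K^{-1}\log\int_J e^{K\varphi}$ tends to the essential
supremum of $\varphi$ on $J$.
\end{proof}

When using this theorem we name guesses and targets by their quantiles, and we say that $R$
\emph{goes to} the guess that is closest for all large $K$. By bounded convergence, the limits of the
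shares can be computed from this assignment.

For a finite signed measure $\nu$ on $[0,1]$, define its \emph{potential} and its \emph{energy} by
\[
u_\nu(t)=\int (1-|s-t|)^{m}\,d\nu(s), \qquad I(\nu)=\int u_\nu\,d\nu .
\]
To a rule $H$ we attach the distribution $\nu$ of $H(R)$. This probability measure determines $H$,
since $H$ is its right-continuous quantile function.

\begin{theorem}
\label{potential}
If $\nu$ is attached to the quantile rule $H$, then
\[
b_n(H)=\max_{0\leq t\leq 1}u_\nu(t).
\]
The supremum defining $b_n(H)$ is unchanged if $G$ is required to have a positive, real analytic,
unimodal density on $[0,1]$.
\end{theorem}

\begin{proof}
Fix $G$ and a guess $x$. Put $F=H\circ G$, $a=F(x)-F(x-)$, and $t_v=F(x-)+av$. Almost surely $r$ is
neither $x$ nor an atom of $F$. If $r>x$, then $x$ can win only when no opponent guesses in $(x,r]$, and
it must then split the pot with the opponents at $x$. Its share, given $r$, is therefore at most
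\[
\sum_{j=0}^m\binom mj\frac{a^j\,(1-F(r)+F(x-))^{m-j}}{j+1}=\int_0^1(1-|F(r)-t_v|)^m\,dv .
\]
The same reasoning gives the bound on the right when $r<x$. Since $F(r)=H(R)$ has distribution $\nu$,
the share of $x$ is at most $\int_0^1u_\nu(t_v)\,dv\leq\max u_\nu$.

For the other inequality, let $p\in(0,1)$ be a continuity point of $H$ and take $\varphi(t)=(t-p)^2$.
The density of $G_K$ at $Q_K(t)$ is a constant times $e^{-K(t-p)^2}$, so it is positive, analytic, and
unimodal. By Theorem \ref{stretch}, a target $R$ goes to the guess $p$ whenever no opponent lies between
them. The share of this guess thus tends to
\[
\E\,(1-|H(R)-H(p)|)^m=u_\nu(H(p)).
\]
Let $Z$ be the closure of the set of these values $H(p)$. It contains $0$, $1$, and the support of
$\nu$. On each interval of $[0,1]\setminus Z$ the functions $t\mapsto(1-|s-t|)^m$ with $s\in Z$ are
convex, and so $u_\nu$ is convex there. The continuous function $u_\nu$ therefore attains its maximum on
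$Z$, which completes the proof.
\end{proof}

\section{Outguessing a Quantile Rule.}
\label{common}

With two players, guessing the median wins at least half the pot for every $G$, and the reduction is
correct. From now on we assume $n\geq3$.

A first rule to try is $H(p)=p$, which guesses a random sample from $G$. Here $\nu$ is uniform, and
Theorem \ref{potential} gives $b_n(H)=2(1-2^{-n})/n$. To do better we look for a measure whose potential
is constant. For convex kernels, such measures and their atoms at the endpoints are familiar from
linear estimation \cite{hajek} and optimal trading \cite{gss}. We construct the one we need directly.

Start a random walk at $0$ or at $1$, each with probability $1/2$, and give its steps the density
\[
\kappa(t)=\frac{m-1}{2}(1-|t|)^{m-2}, \qquad -1<t<1.
\]
Let $\tau$ be the first time at which the walk is outside $[0,1]$. From any point of $[0,1]$ it leaves
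in one step with probability at least $\int_{1/2}^1\kappa>0$, so $\E\tau$ is finite. Let $\nu_n(A)$ be
the expected number of visits to $A$ at times $0,\dots,\tau-1$, divided by $\E\tau$. This probability
measure is symmetric about $1/2$. Separating time $0$ from the later times gives
\begin{equation}
\label{walk}
\nu_n=a_n(\delta_0+\delta_1)+q_n(t)\,dt,
\qquad a_n=\frac1{2\,\E\tau},
\qquad q_n(t)=\int\kappa(t-s)\,d\nu_n(s),
\end{equation}
and $q_n$ is positive. Let $H_n$ be the rule that takes $U$ uniform in $[0,1]$ and guesses the quantile
\[
P=a_n+\int_0^U q_n(t)\,dt .
\]
The measure attached to $H_n$ is $\nu_n$.

\begin{theorem}
\label{main}
Let $n\geq3$. The rule $H_n$ is the only quantile rule that minimizes $b_n(H)$. The minimum $b_n$ is the
least energy of a probability measure on $[0,1]$, and
\[
\frac{2}{n+2}<b_n\leq\frac{2}{n+2}+\frac{2}{(n+1)(n+2)^2}.
\]
In particular, no quantile rule gives a symmetric Nash equilibrium for every continuous $G$, and the
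factor $nb_n$ tends to $2$.
\end{theorem}

\begin{proof}
In the sense of distributions, the second derivative of $(1-|t|)^m$ on $(-1,1)$ is
$2m(\kappa-\delta_0)$. Hence on $(0,1)$, by \eqref{walk},
\[
u_{\nu_n}''=2m(\kappa*\nu_n-\nu_n)=0.
\]
The potential $u_{\nu_n}$ is therefore affine on $[0,1]$. It is symmetric about $1/2$, so it is a
constant. Call the constant $b_n$. Then $I(\nu_n)=b_n$, and $b_n(H_n)=b_n$ by Theorem \ref{potential}.

Let $\nu$ be any probability measure on $[0,1]$ and put $\sigma=\nu-\nu_n$. Since $\sigma$ has total
mass $0$,
\begin{equation}
\label{energy}
\max u_\nu\geq I(\nu)=I(\nu_n)+2\int u_{\nu_n}\,d\sigma+I(\sigma)=b_n+I(\sigma).
\end{equation}
Cut $[0,1]$ at $m$ independent uniform points into intervals $J_1,\dots,J_n$, listed from left to right.
The probability that $s$ and $t$ lie in the same interval is $(1-|s-t|)^m$, and so
\[
I(\sigma)=\E\sum_{j=1}^n\sigma(J_j)^2\geq \E\,\sigma(J_1)^2 .
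\]
The right endpoint of $J_1$ has a positive density on $(0,1)$. Thus $I(\sigma)>0$ unless
$\sigma([0,t))=0$ for almost every $t$, in which case $\sigma=0$. With \eqref{energy} and Theorem
\ref{potential}, this shows that $\nu_n$ alone minimizes the energy and that $H_n$ alone minimizes
$b_n(H)$.

To estimate $b_n$, take $\mu=(\delta_0+\delta_1+n\,dt)/(n+2)$. Since
$n\int_0^1(1-|s-t|)^m\,ds=2-(1-t)^n-t^n$, we have
\[
u_\mu(t)=\frac{2+t(1-t)^m+(1-t)t^m}{n+2}.
\]
It follows that $b_n=\int u_{\nu_n}\,d\mu=\int u_\mu\,d\nu_n>2/(n+2)$, and that
\[
b_n\leq I(\mu)=\frac2{n+2}+\frac{n}{(n+2)^2}\cdot\frac{2}{n(n+1)}.
\]
Finally, $2/(n+2)>1/n$ for $n\geq3$.
\end{proof}

For the two cases solved in \cite{mm}, the best rule has a simple form.

\begin{theorem}
For three players, $H_3$ is the uniform distribution on $[1/4,3/4]$ and $b_3=5/12$. For four players,
$H_4$ guesses the quantile
\[
P=\frac12+\frac{\sin\big(\sqrt2\,(U-1/2)\big)}{2\sqrt2\,\cos(1/\sqrt2)},
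\]
which ranges over approximately $[0.1979,0.8021]$, and
\[
b_4=\frac54-\frac{3}{2\sqrt2}\tan\frac1{\sqrt2}\approx0.3437.
\]
\end{theorem}

\begin{proof}
When $n=3$ we have $\kappa=1/2$, so \eqref{walk} gives $q_3=1/2$ and $a_3=1/4$. Then
$b_3=u_{\nu_3}(0)=1/4+1/6$.

When $n=4$ we have $\kappa(t)=1-|t|$. Differentiating the last equation in \eqref{walk} twice gives
$q_4''=-2q_4$ on $(0,1)$. The function $q_4$ is symmetric about $1/2$, and
$q_4(0)=\int(1-s)\,d\nu_4(s)=1/2$. Therefore
\[
q_4(t)=\frac{\cos\big(\sqrt2\,(t-1/2)\big)}{2\cos(1/\sqrt2)},
\qquad a_4=\frac12-\frac{\tan(1/\sqrt2)}{2\sqrt2}.
\]
Integration gives the formula for $P$ and the value of $b_4=a_4+\int_0^1(1-s)^3q_4(s)\,ds$.
\end{proof}

So the three person strategy in \cite{mm} is the best quantile rule, although it can be outguessed. The
four person strategy there, which is supported on approximately $[0.1750,0.8250]$, is not the best.

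\section{What a Quantile Rule Guarantees.}
\label{guarantee}

We now allow the opponents to guess anything. The guarantee of a rule turns out to measure how hard it
is to approximate $P$ by a few points. Let $\mathcal{C}_n$ be the family of subsets of $[0,1]$ that
contain $0$ and $1$ and have at most $n$ elements.

\begin{theorem}
\label{distance}
For every quantile rule $H$,
\[
g_n(H)=\inf_{C\in\mathcal{C}_n}\E\dist(P,C).
\]
\end{theorem}

\begin{proof}
Fix $G$, and let $y_1<\dots<y_l$ be the distinct opposing guesses. Let $C$ consist of $0$, $1$, the
numbers $G((y_j+y_{j+1})/2)$, and the numbers $G(y_j)$ for those $y_j$ chosen by two or more opponents.
There are at most $m-l$ numbers of the last kind, so $C\in\mathcal{C}_n$.

We claim that the guess $x=Q(p)$ has share at least $\dist(p,C)$. If $y_j<x<y_{j+1}$, then $x$ wins every
target between $x$ and $(y_j+y_{j+1})/2$, which proves the claim. If $x<y_1$ or $x>y_l$, its share is at
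least $p$ or $1-p$, respectively. If $x$ is tied with exactly one opponent, its share is half the length
of an interval that contains $p$ and has both endpoints in $C$. If it is tied with more opponents, then
$p\in C$. The claim follows in every case, and so $g_n(H)$ is at least the stated infimum.

Conversely, let $C\in\mathcal{C}_n$. Adding points cannot increase $\dist(P,C)$, so assume that $C$
consists of $0=c_0<\dots<c_m=1$. Take $\varphi(t)=-\dist(t,C)$, and let the opponents guess the quantiles
$z_j=(c_{j-1}+c_j)/2$ for $1\leq j\leq m$.

Suppose that $z_j<P\leq c_j$. By Theorem \ref{stretch}, targets in $(z_j,P)$ go to $z_j$, because
$\varphi$ increases there. If $j<m$, targets in $(c_j,z_{j+1})$ go to $z_{j+1}$, because $\varphi$ has a
maximum at $c_j$ and then decreases. So the player wins only targets in $[P,c_j]$, an interval of length
$\dist(P,C)$. The case $c_{j-1}\leq P<z_j$ is symmetric. If $P=z_j$, the same reasoning shows that he
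wins only targets in $[c_{j-1},c_j]$, and he gets half the pot for these. His limiting share is thus at
most $\E\dist(P,C)$.
\end{proof}

Taking $C=\{0,1/2,1\}$ shows that the three person rule $H_3$ guarantees at most $1/8$. By the next
theorem, tossing a coin between the quantiles $1/3$ and $2/3$ guarantees $1/6$, and no rule does better.

\begin{theorem}
\label{safe}
For $n\geq3$, every quantile rule satisfies $g_n(H)\leq 1/(4n-6)$. Equality holds when $P$ is uniform on
the points $j/(2n-3)$ with $1\leq j\leq 2n-4$.
\end{theorem}

\begin{proof}
Put $N=2n-3$. Let $C_0$ consist of $1$ and the points $j/N\in[0,1]$ with $j$ even, and let $C_1$ consist
of $0$ and those with $j$ odd. Each set has $n$ elements and belongs to $\mathcal{C}_n$. Every
$p\in[0,1]$ lies in an interval of length $1/N$ with one endpoint in each set, so
\[
\dist(p,C_0)+\dist(p,C_1)\leq 1/N .
\]
Theorem \ref{distance} now gives $g_n(H)\leq1/(2N)$.

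For the stated rule, fix $C\in\mathcal{C}_n$ and assign each of the $2n-4$ possible values of $P$ to a
nearest point of $C$. A value assigned to $0$ or $1$ is at distance at least $1/N$ from it. If $l\geq1$
values are assigned to another point of $C$, then the outermost two are at least $(l-1)/N$ apart, so the
distances add up to at least $(l-1)/N$. There are at most $n-2$ such points of $C$. Hence
\[
\E\dist(P,C)\geq\frac{(2n-4)-(n-2)}{(2n-4)N}=\frac1{2N}.\qedhere
\]
\end{proof}

Part of the drop from $1/n$ to $1/(4n-6)$ has nothing to do with quantiles. Ben-Porat and Tennenholtz
\cite[Theorem 1]{bt} show that, for a uniform target, the game of one guess against $m$ coordinated
guesses has value $1/(2m)=1/(2n-2)$. Their comparison with a game between two teams of equal size
extends to show that no continuous target is worse. The remaining factor, which tends to two, is
therefore the cost of using a quantile rule.

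\begin{theorem}
For every continuous $G$ and every $\varepsilon>0$, some strategy has share at least
$1/(2n-2)-\varepsilon$ against all opposing guesses.
\end{theorem}

\begin{proof}
Let the opposing guesses $\mathbf{y}$ range over the compact space $[-\infty,\infty]^m$, where an
infinite guess never wins. Restrict the player to strategies without atoms, so that his share is
continuous in $\mathbf{y}$. Fan's minimax theorem \cite{fan} gives $\sup_X\min_Y f=\min_Y\sup_X f$ when
$X$ is convex, $Y$ is compact and convex, and $f$ is affine in each variable and continuous on $Y$. We
apply it with $Y$ the set of distributions of $\mathbf{y}$ in the weak topology. It then suffices to find
a good reply to each such distribution. Replacing infinite guesses by $0$ cannot help the player, so we
may assume that $\mathbf{y}$ is finite.

Let the player draw an independent copy $\mathbf{y}'$ of $\mathbf{y}$, choose one of its $m$ coordinates
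at random, and add a uniform number from $[-\delta,\delta]$. Let $d$ and $d'$ be the distances from $r$
to the nearest coordinates of $\mathbf{y}$ and $\mathbf{y}'$. With probability at least $1/m$ he chooses
a nearest coordinate of $\mathbf{y}'$. In the limit $\delta\to0$, he then wins if $d'<d$, and he wins
with probability $1/2$ if $d'=d$. By symmetry $\Pr(d'<d)+\frac12\Pr(d'=d)=\frac12$, so the lower limit of
his share is at least $1/(2m)$.
\end{proof}

\section{Different Rules for Different Players.}
\label{different}

The deviating player in section \ref{common} profits from the random gaps between identically distributed
guesses. One might hope to remove this profit by assigning the players to different ranges of quantiles.
A constant factor is lost in this case too.

\begin{theorem}
\label{profile}
Let $n\geq3$, and let the players use quantile rules $H_1^*,\dots,H_n^*$ independently. Suppose that, for
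every continuous $G$, no player has a guess whose share is more than $\alpha$ times the share he gets
from his rule. Then
\[
\alpha\geq\frac{12}{7}-\frac{12}{n}.
\]
\end{theorem}

\begin{proof}
Necessarily $\alpha\geq1$, and we may assume that $\alpha<12/7$. We first suppose that the rules have no
atoms; the last step removes this assumption. Let $P_i$ be the quantile guessed by player $i$.

\medskip\noindent\emph{Targets beyond all the guesses.}
Let $\varepsilon_i$ be the probability that all the guesses lie on one side of $R$ and that player $i$ is
the nearest. Put
\[
\varepsilon=\sum_i\varepsilon_i=\E\min_jP_j+\E\,(1-\max_jP_j).
\]
For $\varphi(t)=t$, each target goes to the nearest guess on its left, if there is one. Some player has
limiting share at most $1/n$, and by guessing $Q_K(0)$ he would get at least $\E\min_jP_j$ in the limit.
Thus $\E\min_jP_j\leq\alpha/n$. Together with the mirror image of this argument, we obtain
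\begin{equation}
\label{ends}
\varepsilon\leq2\alpha/n .
\end{equation}

\medskip\noindent\emph{A family of targets aimed at one player.}
Fix $i$, and write $H=H_i^*$ and $h=H(R)$. Given $R$ and the opponents' guesses, let $\lambda$ be the
conditional probability that $P_i$ is the nearest guess on the left of $R$. Define $\rho$ in the same way
on the right. Then $\lambda\leq h$ and $\rho\leq1-h$. The sum of $\E(\lambda+\rho)$ over all players is
$2-\varepsilon$.

For $0<p<c<1$, take
\[
\varphi(t)=
\begin{cases}
p-t & \text{if $t\leq p$,}\\
3-|t-c| & \text{if $t>p$.}
\end{cases}
\]
Suppose that there are guesses on both sides of $R$, and that the nearest ones are $s<R<t$. By Theorem
\ref{stretch}, a target $R<p$ goes to $t$ if $t\leq p$ and to $s$ otherwise. A target in $(p,c)$ goes to
$s$, and a target $R>c$ goes to $t$.

Let $A$ be the event that no opponent lies between $R$ and $p$. Put $T=H(p)$ and
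\[
D=1_A\,1_{R<c},
\qquad
W=
\begin{cases}
\min(\rho,T-h)+\lambda 1_A & \text{if $R<p$,}\\
\lambda & \text{if $p<R<c$,}\\
\rho & \text{if $R>c$.}
\end{cases}
\]
The limiting share of player $i$ is at most $\E W+\varepsilon_i$ if he follows his rule, and at least
$\E D$ if he guesses $p$. Therefore
\begin{equation}
\label{test}
\E(D-\alpha W)\leq\alpha\varepsilon_i .
\end{equation}

\medskip\noindent\emph{Averaging over the family.}
Choose $T$ uniformly in $(0,1)$. If $T<1/2$, let $p$ and $c$ be the quantiles of $H$ of orders $T$ and
$T+1/2$. If $T>1/2$, let them be the quantiles of orders $T$ and $T-1/2$, and use the mirror image of the
construction. Fix $R$ and the opponents' guesses. By symmetry we may assume that $h\leq1/2$. For all but
finitely many $T$, the values of $D$ and $W$ are as follows.
\[
\begin{array}{l|l|l}
\text{range of $T$} & D & W\\ \hline
(0,\,h) & 1_{T>h-\lambda} & \lambda\\
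(h,\,1/2) & 1_{T<h+\rho} & \min(\rho,T-h)+\lambda 1_{T<h+\rho}\\
(1/2,\,h+1/2) & 1_{T<h+\rho} & \rho\\
(h+1/2,\,1) & 0 & \lambda
\end{array}
\]
With $z=\min(\rho,1/2-h)$, their averages over $T$ are
\[
\overline D=\lambda+\min(\rho,1/2),
\qquad
\overline W=\frac{\lambda+\rho}{2}+z(\lambda-\rho)+\frac{z^2}{2}.
\]

We claim that $\overline W\leq\frac7{12}\overline D$. We have $\lambda+z\leq1/2$ and
$z\leq\rho\leq z+1/2$. With $\lambda$ and $z$ held fixed, the expression
$\frac7{12}\overline D-\overline W$ is concave in $\rho$, so we need only check the two extreme values.
At $\rho=z$ it equals
\[
\frac{\lambda+z}{12}-\lambda z+\frac{z^2}{2}
\geq\frac{(\lambda+z)^2}{6}-\lambda z+\frac{z^2}{2}
=\frac{(\lambda-2z)^2}{6}\geq0 .
\]
At $\rho=z+1/2$ it equals $(\lambda+1/2)/12-\lambda z+z^2/2$, which is at least as large. This proves the
claim.

Put $\eta=1-7\alpha/12$, so that $0<\eta\leq5/12$. Averaging \eqref{test} over $T$ and using the claim
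gives $\eta\,\E\overline D\leq\alpha\varepsilon_i$. Since $\overline D\geq(\lambda+\rho)/2$, summing over
the players gives $\eta(1-\varepsilon/2)\leq\alpha\varepsilon$. By \eqref{ends},
\[
\eta\leq\Big(\frac{12}7+\frac5{24}\Big)\varepsilon\leq2\varepsilon\leq\frac{48}{7n}.
\]
Hence $12/7-\alpha=12\eta/7\leq12/n$.

\medskip\noindent\emph{Rules with atoms.}
Give each guess an independent uniform label in $[0,1]$, and order equal guesses by their labels. When
equal guesses win, award the pot to the one next to the target in this order. This changes no shares.
Define $\varepsilon_i$, $\lambda$, and $\rho$ using this order, conditioning also on the opponents'
labels. The proof of \eqref{ends} is unchanged, and so is the proof of \eqref{test} when $p$ is not an
atom of any rule.

For almost every $T$, the point $p$ is either of that kind or an atom of $H$. Consider the second case,
and assume by symmetry that $T<1/2$. Now $c\geq p$. Write
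\[
T=H(p-)+\xi\,\big(H(p)-H(p-)\big),
\]
and give $p$ the label $\xi$ when defining $A$. The table remains correct, so we need only verify
\eqref{test}.

Hold $p$ and $c$ fixed and let $\xi$ vary in $[0,1]$, with $T$ varying accordingly. Up to a constant, the
left side of \eqref{test} is
\[
\E\Big[1_{R<p}\big((1-\alpha\lambda)1_A-\alpha\min(\rho,T-h)\big)\Big]+\E\big[1_{p<R<c}\,1_A\big].
\]
Condition on everything except the labels of the opponents at $p$, and let $J$ be the number of these
opponents. The probability of $A$ is then $0$, $(1-\xi)^J$, or $\xi^J$, each of which is convex in $\xi$.
When $R<p$, the number $\lambda$ does not depend on those labels, and $1-\alpha\lambda>0$ because
$\lambda\leq H(p-)\leq1/2$. The term $-\min(\rho,T-h)$ is also convex in $\xi$. So the left side of
\eqref{test} is a convex function of $\xi$.

By bounded convergence, its values at $\xi=0$ and $\xi=1$ are limits of the left side of \eqref{test} for
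pairs $p'<c'$. Here $c'\to c$, and $p'$ tends to $p$ from below or from above, respectively, through
points that are not atoms of any rule. Thus \eqref{test} holds at $\xi=0$ and $\xi=1$, and hence for
every $\xi$.
\end{proof}

\section{Concluding Remarks.}
\label{remarks}

The upper bound in Theorem \ref{potential} uses only the fact that a guess loses to any other guess lying
between it and the target. It therefore applies to $n$ candidates competing for votes in any electorate
with single-peaked preferences and a continuous distribution of peaks. In that setting $H_n$ takes over
the role that the median plays for two candidates. If everyone uses it, no candidate can add more than
$b_n-1/n$ to his vote share by moving, and no other common quantile rule achieves this. For three
candidates the bound is $1/12$.

Theorems \ref{main} and \ref{safe} are exact, but we do not know that Theorem \ref{profile} is. The common
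rule $H_n$ achieves $\alpha=nb_n<2$, so for large $n$ the best factor for independent quantile rules lies
between $12/7-o(1)$ and $2$. We leave open whether different rules for different players can ever
improve on $nb_n$.

\end{document}
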